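# Validity of the parametric bootstrap without regularity: the exceptional parameter values in locally asymptotically normal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genest and Rémillard (2008) justified the parametric bootstrap for goodness-of-fit testing when the estimators are regular and have a Gaussian limit jointly with the score. This paper determines what is lost when these hypotheses are removed. The model has $p$ parameters and is locally asymptotically normal and continuous in total variation. The estimator is root-$n$ consistent, and the test process converges in law at every parameter value.

If the process and the score have a centered Gaussian joint limit, the bootstrap can fail only on a nowhere dense set covered by countably many Lipschitz hypersurfaces. For $p=1$ this set is a countable $G_\delta$, and every such set occurs if the model admits a regular, asymptotically Gaussian estimator. The covering by hypersurfaces persists for arbitrary joint limits. Without joint convergence, the failure set is $\sigma$-porous, and the points where failure affects a logarithmic proportion at least $\delta$ of the sample sizes form a set of Hausdorff dimension at most $p-\delta$. This bound is attained. These results sharpen the known statements that failure is confined to a null set or to a set of the first category.

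*MSC:* 62F05; 62F40; 62H15; 28A78

*Keywords:* Copula; Goodness-of-fit test; Hausdorff dimension; Parametric bootstrap; Rectifiability; Regular estimator

## 1. Introduction

Consider the hypothesis that the distribution of a sample $U_1,\dots,U_n$ belongs to a family $\{P_\theta:\theta\in\mathcal O\}$, where $\mathcal O\subset\mathbb R^p$ is open. Let $A_\theta$ be a function attached to $P_\theta$, such as its distribution function or its copula. Many tests of fit contrast a nonparametric estimate $A_n$ with a fitted value $A_{\theta_n}$ through the process

$$\mathbb G_n=n^{1/2}(A_n-A_{\theta_n}).\tag{1}$$

### 1.1. *The parametric bootstrap*

The null distribution of $\mathbb G_n$ depends on $\theta$. Following Stute et al. [17], it is commonly estimated by drawing new samples from $P_{\theta_n}$ and recomputing (1) on each of them, estimator included. The method is called valid if $\mathbb G_n$ and its replicates converge to independent copies of one limit.

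Genest and Rémillard [9, Theorem 1] proved validity in smooth models, with $\theta\mapsto A_\theta$ Fréchet differentiable, under two hypotheses. Write $\mathbb A_n=n^{1/2}(A_n-A_\theta)$ and $\Theta_n=n^{1/2}(\theta_n-\theta)$, and let $\mathbb W_n$ be the normalized score. The first hypothesis is that

$$(\mathbb A_n,\Theta_n,\mathbb W_n)\rightsquigarrow(\mathbb A,\Theta,\mathbb W),\quad\text{a centered Gaussian limit.}\tag{2}$$

The second, called regularity, is that

$$\mathrm E\{\mathbb A(t)\mathbb W^\top\}=\dot A_\theta(t)\ \text{ for all }t,\qquad \mathrm E(\Theta\mathbb W^\top)=I.\tag{3}$$

### 1.2. *Motivation and earlier work*

Condition (2) usually comes with the limit theory of the test. Condition (3) requires a separate calculation for each process and each estimator, and it is false for some shrinkage estimators. It is thus natural to ask at which parameter values the bootstrap can fail without it.

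Beran [3] showed, under conditions on the estimator, that validity at a point of a locally asymptotically normal model amounts to local asymptotic equivariance. Further sufficient conditions appear in [7], and the size of inconsistent bootstrap tests is studied in [8]. Barber and Janson [2] handle arbitrary statistics by changing the resampling scheme.

Two general results describe the failure set of the unmodified bootstrap. It is Lebesgue null in locally asymptotically normal models; see Putter [13], the discussion in [3], and the related lemma of Le Cam in [18, Section 8.6]. It is of the first category under the continuity conditions of Putter and van Zwet [14]. Both statements allow a dense, uncountable failure set of full Hausdorff dimension.

The closest precedent for a finer description concerns a different question. Vovk [20] showed that in regular one-parameter models, the points of superefficiency of an estimator, in his formulation of that notion, are countable. This refines a theorem of Le Cam [12].

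### 1.3. *Results and outline*

Assume that the model satisfies Definition 1 below and that $\theta_n$ is root-$n$ consistent. The main findings are then as follows.

| Assumed at every $\theta$ | Set where the bootstrap fails |
|---|---|
| $(\mathbb G_n,\mathbb W_n)$ has a centered Gaussian limit | Nowhere dense and covered by countably many Lipschitz hypersurfaces; a countable $G_\delta$ if $p=1$ |
| $(\mathbb G_n,\mathbb W_n)$ converges in law | Covered by countably many Lipschitz hypersurfaces; countable if $p=1$ |
| $\mathbb G_n$ converges in law | $\sigma$-porous; its part with failure frequency at least $\delta$ has dimension at most $p-\delta$ |

In the Gaussian case, the possible departures from regularity are characterized exactly for vector-valued statistics, provided that a regular, asymptotically Gaussian estimator exists. Moreover, Kolmogorov–Smirnov and Cramér–von Mises tests keep their asymptotic level even on the failure set, if the Gaussian limit has continuous paths and the limiting statistic has a continuous law.

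These results are stated in Section 2 and extended to the two-level bootstrap in Section 3. Sections 4 and 5 contain applications and an illustration. The longer proofs are in the appendices.

## 2. The one-level bootstrap without regularity

Let $P_{n,\theta}$ be the law of the data for sample size $n$. The observations need not be independent.

***Definition 1.*** *The family $(P_{n,\theta})$ belongs to the class $\mathcal L$ if:*

1.1. *For each $n$, the map $\theta\mapsto P_{n,\theta}$ is continuous in total variation.*

1.2. *For each $\theta\in\mathcal O$, there are random vectors $\mathbb W_n$, depending on $\theta$, such that under $P_{n,\theta}$ one has $\mathbb W_n\rightsquigarrow\mathcal N(0,I_\theta)$ and, whenever $h_n\to h$,*

$$\log\frac{\mathrm dP_{n,\theta+n^{-1/2}h_n}}{\mathrm dP_{n,\theta}}=h^\top\mathbb W_n-\tfrac12h^\top I_\theta h+\mathrm o_P(1).$$

The matrix $I_\theta$ may be singular. For random samples, both conditions follow from differentiability in quadratic mean [18, Theorem 7.2]. In [9], the first follows from Condition 1.4, and the second is the expansion obtained in Lemma 1.

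Throughout, $(P_{n,\theta})\in\mathcal L$, and $\theta_n$ is an $\mathcal O$-valued estimator such that $\Theta_n$ is tight under every $\theta$. The statistic $\mathbb G_n$ takes values in a Polish space and need not have the form (1). Its law under $P_{n,\theta}$ is denoted $H_n(\theta)$. Three increasingly strong conditions will be considered, each imposed at every $\theta\in\mathcal O$.

**(C)** $H_n(\theta)$ converges weakly to a law $H(\theta)$.

**(J)** $(\mathbb G_n,\mathbb W_n)$ converges weakly to a pair $(\mathbb G,\mathbb W)$.

**(G)** Condition (J) holds with a centered Gaussian limit, and $\mathbb G_n$ takes values in the Skorohod space $\mathcal D(\mathcal T;\mathbb R^s)$ over a compact rectangle $\mathcal T$, which may have infinite endpoints.

Vector-valued statistics correspond to the case where $\mathcal T$ is a point.

***Definition 2.*** *Given the data, let $\mathbb G^*_{n,1},\mathbb G^*_{n,2},\dots$ be independent with law $H_n(\theta_n)$. The bootstrap is valid at $\theta$ if, for every $N$, the law of $(\mathbb G_n,\mathbb G^*_{n,1},\dots,\mathbb G^*_{n,N})$ converges to $H(\theta)^{\otimes(N+1)}$. The set of points where it is not valid is the failure set $\mathcal E$.*

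Call a subset of $\mathbb R^p$ *$k$-rectifiable* if it is contained in countably many graphs of Lipschitz maps from a $k$-dimensional subspace to its orthogonal complement. No null set is discarded in this definition. Such a set has Hausdorff dimension at most $k$, and $0$-rectifiable means countable.

For $\theta\in F\subset\mathbb R^p$, the *tangent cone* $\operatorname{Tan}(F,\theta)$ is the closed cone of all limits of $(\theta^{(j)}-\theta)/t_j$ with $\theta^{(j)}\in F$ and $t_j\downarrow0$.

### 2.1. *Gaussian limits*

Under (G), define the *drift* of $\mathbb G_n$ by

$$b_\theta(t)=\mathrm E\{\mathbb G(t)\mathbb W^\top\}.$$

Let $\ker b_\theta=\{h: b_\theta(t)h=0\text{ for all }t\}$ and $\operatorname{rank}b_\theta=p-\dim\ker b_\theta$.

***Remark 1.*** For the process (1), Fréchet differentiability gives $\mathbb G_n=\mathbb A_n-\dot A_\theta\Theta_n+\mathrm o_P(1)$. Suppose that (2) holds at every $\theta$ and that $\mathbb A$ has continuous paths, as in the examples of [9]. Then (G) holds with

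$$b_\theta=a-\dot A_\theta\Gamma,\qquad a=\mathrm E(\mathbb A\mathbb W^\top),\quad\Gamma=\mathrm E(\Theta\mathbb W^\top).$$

Condition (3) makes the drift vanish. Part (a) below, which is a form of Beran's criterion [3], therefore recovers the conclusion of [9, Theorem 1]. The new statements are (b) and (c).

**Theorem 1.** *Assume* (G).

(a) *The bootstrap is valid at $\theta$ if and only if $\operatorname{dist}(\Theta_n,\ker b_\theta)\to0$ in probability. In particular, $\mathcal E\subset\mathcal I=\{\theta:b_\theta\ne0\}$.*

(b) *There are relatively closed sets $F_1,F_2,\dots$ with union $\mathcal O$ such that*

$$\operatorname{Tan}(F_k,\theta)\subset\ker b_\theta\quad\text{for all }k\text{ and all }\theta\in F_k.\tag{4}$$

(c) *The set $\mathcal I$ is nowhere dense, and $\{\theta:\operatorname{rank}b_\theta\ge r\}$ is $(p-r)$-rectifiable for $r=1,\dots,p$. If $p=1$, then $\mathcal I$ and $\mathcal E$ are countable $G_\delta$ sets.*

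The proof is in Appendix B. In particular, the bootstrap is valid everywhere if $b_\theta(t)$ is continuous in $\theta$ for each $t$.

The next two results, proved in Appendix C, show that (4) is the only geometric constraint on the drift.

**Theorem 2.** *Suppose that there is an $\mathcal O$-valued estimator $\hat\theta_n$ such that, at every $\theta$, the pair $(n^{1/2}(\hat\theta_n-\theta),\mathbb W_n)$ has a centered Gaussian limit $(\hat\Theta,\mathbb W)$ with $\mathrm E(\hat\Theta\mathbb W^\top)=I$. Then a map $b:\mathcal O\to\mathbb R^{s\times p}$ is the drift of some $\mathbb R^s$-valued statistic satisfying* (G) *if and only if:*

(i) *$b$ is the pointwise limit of a sequence of continuous maps; and*

(ii) *$\mathcal O$ is a countable union of relatively closed sets satisfying* (4).

**Corollary 1.** *Let $\hat\theta_n$ be as in Theorem 2. Let $b:\mathcal O\to\mathbb R^{p\times p}$ satisfy* (i) *and* (ii), *and put $E=\{\theta:b_\theta\neq0\}$.*

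(a) *The set $E$ is the failure set of a statistic satisfying* (G), *with $\theta_n=\hat\theta_n$.*

(b) *Suppose also that at every $\theta$, the pair $(A_n,\hat\theta_n)$ satisfies* (2) *and* (3), *$\mathbb A$ has continuous paths, and the Fréchet derivative $\dot A_\theta$ is injective. Then there is an estimator $\theta_n$ for which* (2) *holds everywhere and the bootstrap of* (1) *fails exactly on $E$.*

*One may take for $E$ any relatively closed $C^1$ submanifold of $\mathcal O$ of dimension less than $p$. If $p=1$, one may take any countable $G_\delta$ subset of $\mathcal O$.*

Thus when $\mathcal O=\mathbb R$, the failure set under (G) can be $\{0,1,1/2,1/3,\dots\}$, but it cannot be the set of rationals or a Cantor set.

On the failure set, the replicates are asymptotically shifted by $b_\theta\Theta_n$, as the first half of [9, Theorem 1] already indicates. The following elementary consequence is proved in Appendix B.

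**Proposition 1.** *Assume* (G), *fix $\theta$, and suppose that $\mathbb G$ has continuous paths. Let $S_n=\phi(\mathbb G_n)+\mathrm o_P(1)$ be a statistic, where $\phi$ is continuous and even and has convex sublevel sets. Suppose that $\phi(\mathbb G)$ has a continuous distribution function. Let $S^*_{n,1},\dots,S^*_{n,N}$ be bootstrap replicates of $S_n$, where $N\to\infty$ with $n$. Then for $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}\mathrm P\Big\{\frac1N\sum_{k=1}^N\mathbf 1(S^*_{n,k}>S_n)\le\alpha\Big\}\le\alpha .$$

*The probability tends to $\alpha$ if $\theta\notin\mathcal E$.*

### 2.2. *Arbitrary limits*

Choose a convergence-determining sequence $g_1,g_2,\dots$ of continuous functions with values in $[0,1]$. Write $Hg=\int g\,\mathrm dH$ and set

$$\mathfrak d(H,H')=\sup_{i\ge1}\frac{|Hg_i-H'g_i|}{i},\qquad \Delta_n(\theta)=\mathrm E_{n,\theta}\,\mathfrak d\{H_n(\theta_n),H(\theta)\}.$$

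The metric $\mathfrak d$ is separable and induces weak convergence. As recalled in Appendix A, the bootstrap is valid at $\theta$ if and only if $\Delta_n(\theta)\to0$.

***Definition 3.*** *The upper logarithmic density of $\mathcal M\subset\mathbb N$ is*

$$\limsup_{\nu\to\infty}\frac1{\log\nu}\sum_{n\in\mathcal M,\ n\le\nu}\frac1n .$$

*The failure frequency $\mathfrak f(\theta)\in[0,1]$ is the supremum over $\varepsilon>0$ of the upper logarithmic density of $\{n:\Delta_n(\theta)>\varepsilon\}$.*

A set $Z$ is *porous at* $\theta$ if, for some $c>0$, it misses a sequence of balls whose centers $x_j\ne\theta$ tend to $\theta$ and whose radii are at least $c|x_j-\theta|$. A *$\sigma$-porous* set is a countable union of sets that are porous at each of their points. Such a set is both Lebesgue null and of the first category.

**Theorem 3.** *Assume* (C).

(a) *The set $\mathcal E$ is $\sigma$-porous.*

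(b) *For every $\delta\in(0,1]$, one has $\dim_H\{\theta:\mathfrak f(\theta)\ge\delta\}\le p-\delta$.*

(c) *If* (J) *holds, then $\mathcal E$ is $(p-1)$-rectifiable. In particular, it is countable when $p=1$.*

The proof is in Appendix D. The dimension bounds cannot be lowered, even in the normal location model, as Appendix E shows.

**Theorem 4.** *Let $U_1,\dots,U_n$ be independent $\mathcal N(\theta,I)$ vectors with $\theta\in\mathbb R^p$, and let $\theta_n$ be their mean.*

(a) *For each $\delta\in[0,1]$, there is a real statistic converging to $\mathcal N(0,1)$ at every $\theta$ for which $\dim_H\{\theta\in\mathcal E:\mathfrak f(\theta)\ge\delta\}=p-\delta$.*

(b) *Let $\varphi_1,\varphi_2,\dots$ be $C^1$ functions on $\mathbb R^p$ whose gradients do not vanish on their zero sets. There is a real statistic satisfying* (J) *whose failure set is the union of these zero sets.*

Taking $\delta=0$ shows that (J) cannot be weakened to (C) in Theorem 3(c). For $p=1$, the failure sets that can occur in this model under (J) are exactly the countable sets.

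## 3. The two-level bootstrap

When $A_{\theta_n}$ is hard to evaluate, it is replaced in [9] by an estimate $\check A_n^*$ computed from simulated data with law $Q_{n,\theta_n}$. The test is then based on

$$\mathbb G_n=n^{1/2}(A_n-\check A^*_n),\tag{5}$$

and the simulation is repeated within each bootstrap sample.

Given the observations, the law of the simulated data does not involve $\theta$. Adjoining these data therefore changes neither likelihood ratios nor total variation distances. Thus (5) is a statistic in a model of class $\mathcal L$, and its two-level replicates have law $H_n(\theta_n)$. Theorem 3 applies as soon as (5) converges in law at every $\theta$, whatever the simulation scheme.

For the Gaussian case, let $\check A_n$ be the same estimate computed under $Q_{n,\theta}$, and put $\check{\mathbb A}_n=n^{1/2}(\check A_n-A_\theta)$.

**Corollary 2.** *Let $(Q_{n,\theta})\in\mathcal L$, with normalized score $\check{\mathbb W}_n$. Suppose that at every $\theta$,* (2) *holds, $(\check{\mathbb A}_n,\check{\mathbb W}_n)$ has a centered Gaussian limit $(\check{\mathbb A},\check{\mathbb W})$, and $\mathbb A$ and $\check{\mathbb A}$ have continuous paths. Then* (5) *satisfies* (G) *with drift $a-\check a\Gamma$, where $\check a=\mathrm E(\check{\mathbb A}\check{\mathbb W}^\top)$. Hence Theorem 1 and Proposition 1 apply.*

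**Proof.** Apply Lemma 1 of Appendix A to $(Q_{n,\theta})$. It shows that the conditional law of $n^{1/2}(\check A^*_n-A_\theta)$ is at $\mathfrak d$-distance $\mathrm o_P(1)$ from the law of $\check{\mathbb A}+\check ah$, evaluated at $h=\Theta_n$. Hence

$$(\mathbb G_n,\mathbb W_n)\rightsquigarrow(\mathbb A-\check{\mathbb A}-\check a\Theta,\mathbb W),$$

with $\check{\mathbb A}$ independent of $(\mathbb A,\Theta,\mathbb W)$. □

None of the regularity hypotheses of [9, Theorem 2] is used here.

## 4. Examples of application

Consider random samples from a family that is differentiable in quadratic mean. Suppose that for each $\theta$, the statistic $\mathbb G_n$ equals, up to $\mathrm o_P(1)$, a fixed continuous function of the empirical process indexed by a $P_\theta$-Donsker class. The function and the class may depend on $\theta$ in any way. Adding the components of the score leaves the class Donsker, so (J) holds. If the function is a bounded linear map into $\mathcal D(\mathcal T;\mathbb R^s)$ with the uniform norm, then (G) holds.

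### 4.1. *Tests for parametric families*

Let $A_n$ be the empirical distribution function, and suppose that at every $\theta$,

$$\Theta_n=n^{-1/2}\sum_{i=1}^nJ_\theta(U_i)+\mathrm o_P(1),\tag{6}$$

where $J_\theta$ is centered and square integrable. In [9, Definition 3], the covariance of $J_\theta$ with the score must also be the identity. Without that requirement, (G) still holds. The bootstrap is therefore valid outside a nowhere dense $(p-1)$-rectifiable set. No continuity of $J_\theta$ in $\theta$ is needed.

### 4.2. *Tests for copulas*

Let the observations have copula $C_\theta$ and unknown continuous margins, and let $\mathbb G_n$ and $\theta_n$ depend only on the ranks. Their laws are then free of the margins. One may thus take for $P_{n,\theta}$ the law of a sample from $C_\theta$, and the same failure set serves for all margins.

Suppose that each partial derivative $\partial C_\theta/\partial u_j$ exists and is continuous on $\{0<u_j<1\}$. The empirical copula process is then asymptotically a bounded linear function of the ordinary empirical process [16]. Hence Theorem 1 applies to $n^{1/2}(C_n-C_{\theta_n})$, where $C_n$ is the empirical copula, for every rank estimator satisfying (6).

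For a one-parameter copula family, Theorem 3(c) goes further. The bootstrap is valid at all but countably many parameter values for every rank statistic that satisfies (J), whatever its limit.

## 5. An illustration

Let $C_\theta$ be the $d$-variate Gaussian copula, with $\theta$ listing the $p=d(d-1)/2$ correlations. Let $\hat\theta_n$ be the normal scores estimator [10]. The pair $(C_n,\hat\theta_n)$ satisfies (2) and (3); see [9, Section 5] and [16].

To encourage sparsity, fix $c\in[0,1)$ and multiply by $c$ each entry of $\hat\theta_n$ whose absolute value is below $n^{-1/4}$. Call the result $\theta_n$, replacing it by the zero vector if it falls outside $\mathcal O$.

Then $\Theta=\Gamma\hat\Theta$, where $\Gamma$ is diagonal, with entry $c$ for each zero correlation and $1$ otherwise. The drift is $\dot C_\theta(I-\Gamma)$. As the Fisher information is nonsingular, $\dot C_\theta$ is injective, so the rank of the drift is the number of zero correlations. Every dimension $p-r$ in Theorem 1(c) is thus attained.

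If $c>0$, then $\Theta$ is nondegenerate, and the bootstrap fails exactly when some correlation vanishes. If $c=0$, then $(I-\Gamma)\Theta=0$. The bootstrap is then valid everywhere by Theorem 1(a), although (3) is violated at those same points.

## 6. Conclusion

In models of class $\mathcal L$ with a root-$n$ consistent estimator, joint convergence with the score at every parameter value confines bootstrap failure to countably many Lipschitz hypersurfaces. Regularity need only be examined there. Under convergence in law alone, the frequency of failure bounds the dimension of the set on which it occurs, and the bound is sharp.

As in [9], the asymptotics are pointwise in $\theta$. A small failure set may contain values of practical interest, and the approximation can be poor near them in finite samples. Under (J) with $p\ge2$, the maximal dimension of a failure set is determined here, but the class of failure sets is not: the upper bound uses Lipschitz hypersurfaces, while the construction uses $C^1$ hypersurfaces.

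## Appendix A. Auxiliary results

The equivalence between validity and $\Delta_n(\theta)\to0$ is standard; see [5]. Indeed, if $H_n(\theta_n)\to H(\theta)$ in probability, conditioning on the data gives the joint limit in Definition 2. Conversely, that limit with $N=2$ gives $\mathrm E\{H_n(\theta_n)g_i-H(\theta)g_i\}^2\to0$ for every $i$.

**Lemma 1.** *Fix $\theta$ and suppose that $(\mathbb G_n,\mathbb W_n)\rightsquigarrow(\mathbb G,\mathbb W)$ along a subsequence. Define laws $H^h$ by*

$$H^hg=\mathrm E\{g(\mathbb G)\exp(h^\top\mathbb W-h^\top I_\theta h/2)\}.$$

(a) *The map $h\mapsto H^h$ is continuous. Along the subsequence, $\mathfrak d\{H_n(\theta+n^{-1/2}h),H^h\}\to0$ uniformly for $h$ in bounded sets.*

(b) *If $0\le g\le1$, then $h\mapsto H^hg$ extends to an entire function of $z\in\mathbb C^p$, bounded in modulus by $\exp(\|I_\theta\|\,|\operatorname{Im}z|^2/2)$.*

(c) *If $(\mathbb G,\mathbb W)$ is centered Gaussian, then $H^h$ has the finite-dimensional distributions of $\mathbb G+b_\theta h$.*

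**Proof.** Continuity follows from dominated convergence. By Condition 1.2 and Le Cam's third lemma [19, Theorem 3.10.7], $H_n(\theta+n^{-1/2}h_n)\to H^h$ whenever $h_n\to h$. This gives (a). For (b), differentiate under the expectation and note that, with $y=\operatorname{Im}z$,

$$\mathrm E|\exp(z^\top\mathbb W-z^\top I_\theta z/2)|=\exp(y^\top I_\theta y/2).$$

Part (c) is the formula for the exponential tilting of a Gaussian vector. □

Under (C), every subsequence has a further subsequence to which Lemma 1 applies. Along it, the tightness of $\Theta_n$ yields

$$\Delta_n(\theta)=\mathrm E\,\mathfrak d\{H^{\Theta_n},H(\theta)\}+\mathrm o(1).\tag{A.1}$$

Tangent vectors can be realized as local alternatives. If $h=\lim(\theta^{(j)}-\theta)/t_j$, take $n_j=\lfloor t_j^{-2}\rfloor$ and pass to a subsequence. This shows that

$$h\in\operatorname{Tan}(F,\theta)\ \Longrightarrow\ \theta+n_j^{-1/2}h_j\in F\ \text{ for some }n_j\uparrow\infty\text{ and }h_j\to h.\tag{A.2}$$

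The next lemma belongs to the classical theory of contingents [15, Chapter IX]. Its short proof is included.

**Lemma 2.** *Let $Z\subset\mathbb R^p$.*

(a) *The points $\theta\in Z$ at which $\operatorname{Tan}(Z,\theta)$ lies in some $k$-dimensional subspace form a $k$-rectifiable set.*

(b) *The points $\theta\in Z$ at which $\operatorname{Tan}(Z,\theta)\ne\mathbb R^p$ form a $(p-1)$-rectifiable set.*

**Proof.** (a) Choose a projection $\pi$ onto $k$ coordinates that is injective on the subspace. There is an integer $l$ such that

$$|\theta'-\theta|\le l\,|\pi(\theta'-\theta)|\quad\text{for all }\theta'\in Z\text{ with }|\theta'-\theta|\le1/l,$$

since otherwise the tangent cone would contain a unit vector of $\ker\pi$. Classify the points by $(\pi,l)$, and split each class into countably many sets of diameter at most $1/l$. On each of these sets, $\pi$ has a Lipschitz inverse. Extending the remaining coordinates to Lipschitz functions on $\mathbb R^k$ gives a graph containing the set.

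(b) From a fixed countable dense set of unit vectors, choose $v\notin\operatorname{Tan}(Z,\theta)$, and let $\pi$ be the orthogonal projection onto $v^\perp$. There is an integer $l$ such that $v^\top(\theta'-\theta)\le l|\pi(\theta'-\theta)|$ for all $\theta'\in Z$ within $1/l$ of $\theta$, since otherwise $v$ would be tangent. If two points have the same $(v,l)$ and are within $1/l$ of each other, the inequality applies at both. Hence $|v^\top(\theta'-\theta)|\le l|\pi(\theta'-\theta)|$, and one concludes as in (a). □

## Appendix B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* (a) By Lemma 1(c), the continuous function $h\mapsto\mathfrak d\{H^h,H(\theta)\}$ vanishes exactly on $\ker b_\theta$. The claim follows from (A.1) and the tightness of $\Theta_n$.

(b) Let $\|\cdot\|$ be the uniform norm, which is continuous for the Skorohod topology. Put

$$F_k=\{\theta\in\mathcal O: P_{n,\theta}(\|\mathbb G_n\|\le k)\ge1/2\text{ for all }n\}.$$

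These sets are relatively closed by Condition 1.1. They cover $\mathcal O$ because $\|\mathbb G_n\|$ is tight under each $\theta$.

Let $\theta\in F_k$, $h\in\operatorname{Tan}(F_k,\theta)$ and $c>0$. Then $ch$ is also tangent. By (A.2), Lemma 1(a) and the portmanteau theorem, $H^{ch}$ gives mass at least $1/2$ to the closed set $\{\|\cdot\|\le k\}$. Thus for each $t$,

$$\mathrm P\{|\mathbb G(t)+c\,b_\theta(t)h|\le k\}\ge1/2 .$$

Letting $c\to\infty$ gives $b_\theta(t)h=0$.

(c) By Baire's theorem, the union of the interiors of the $F_k$ is dense in $\mathcal O$. The drift vanishes on this open set by (4), so $\mathcal I$ is nowhere dense. Rectifiability follows from (4) and Lemma 2(a), applied to each $F_k$.

If $p=1$, every point of $F_k\cap\mathcal I$ has tangent cone $\{0\}$ and so is isolated in $F_k$. Hence $\mathcal I$ is countable and each $F_k\setminus\mathcal I$ is relatively closed. The union of these sets is $\mathcal O\setminus\mathcal I$, so $\mathcal I$ is a $G_\delta$. Removing countably many points preserves this property, which gives the claim for $\mathcal E$. □

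*Proof of Proposition 1.* Put $q(h,x)=\mathrm P\{\phi(\mathbb G+b_\theta h)>x\}$. The law $H^h$ is absolutely continuous with respect to $H(\theta)$ and depends continuously on $h$. Hence $q$ is continuous, and uniformly so when $h$ is bounded. Lemma 1 applied to $S_n$, together with Pólya's theorem, gives

$$P_{n,\theta+n^{-1/2}h}(S_n>x)\to q(h,x)$$

uniformly in $x$ and in bounded $h$. As $N\to\infty$, the $P$-value therefore equals $q(\Theta_n,S_n)+\mathrm o_P(1)$.

Anderson's inequality [1; 4, Section 2.8] states that a centered Gaussian measure on a separable Banach space gives a closed, convex, symmetric set at least as much mass as any of its translates. Applied in the space of continuous functions, it gives $q(h,x)\ge q(0,x)$. Since $q(0,S_n)$ is asymptotically uniform, the bound follows. If $\theta\notin\mathcal E$, then $q(\Theta_n,S_n)=q(0,S_n)+\mathrm o_P(1)$ by Theorem 1(a). □

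## Appendix C. Proofs of Theorem 2 and Corollary 1

*Necessity in Theorem 2.* Condition (ii) is Theorem 1(b). For (i), fix a basis vector $e_i$ and a coordinate $j$. When $\operatorname{dist}(\theta,\mathcal O^c)>n^{-1/2}$, let $\beta_n(\theta)$ be the unique solution $\beta$ of

$$\mathrm E_{n,\theta+n^{-1/2}e_i}\arctan(\mathbb G_{nj}-\beta)=0 .$$

The left side is continuous in $(\theta,\beta)$ and strictly decreasing in $\beta$, so $\beta_n$ is continuous. By Lemma 1, the left side tends to $\mathrm E\arctan\{\mathbb G_j+(b_\theta)_{ji}-\beta\}$. This limit is strictly decreasing and, by symmetry, vanishes at $\beta=(b_\theta)_{ji}$. Hence $\beta_n(\theta)\to(b_\theta)_{ji}$. Multiplying by $\min[1,\{n^{1/2}\operatorname{dist}(\theta,\mathcal O^c)-2\}_+]$ gives continuous functions on all of $\mathcal O$ with the same limit.

*Sufficiency in Theorem 2.* The construction combines the device of Hodges (see [12]) with a rule for selecting among closed sets, of the kind used by Dembo and Peres [6].

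By (i) and uniform approximation on compact sets, $b$ is a pointwise limit of Lipschitz maps $b^{(j)}$, with constants $L_j$. Choose $j(n)\to\infty$ so slowly that $L_{j(n)}=\mathrm o(n^{1/2})$. Then $B_n=b^{(j(n))}(\hat\theta_n)$ converges in probability to $b_\theta$ under every $\theta$.

Let $k_n$ be the least $k$ with $\operatorname{dist}(\hat\theta_n,F_k)\le n^{-1/4}$. It exists because the $F_k$ cover $\mathcal O$. Fix a dense sequence in each nonempty $F_k$, and let $\tilde\theta_n$ be the first term of the sequence for $F_{k_n}$ such that

$$|\tilde\theta_n-\hat\theta_n|\le\operatorname{dist}(\hat\theta_n,F_{k_n})+1/n .$$

Define the statistic

$$\xi_n=n^{1/2}B_n(\hat\theta_n-\tilde\theta_n).$$

Fix $\theta$, and let $k$ be the least index with $\theta\in F_k$. The sets $F_1,\dots,F_{k-1}$ are at positive distance from $\theta$, so $k_n=k$ with probability tending to one. On that event, $\tilde\theta_n\in F_k$ and $|\tilde\theta_n-\theta|\le2|\hat\theta_n-\theta|+1/n$.

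By (4) and the compactness of the unit sphere, $|b_\theta(\theta'-\theta)|=\mathrm o(|\theta'-\theta|)$ as $\theta'\to\theta$ within $F_k$. Hence $n^{1/2}b_\theta(\tilde\theta_n-\theta)=\mathrm o_P(1)$, and

$$\xi_n=b_\theta\,n^{1/2}(\hat\theta_n-\theta)+\mathrm o_P(1).\tag{C.1}$$

Thus $\xi_n$ satisfies (G), with drift $b_\theta\mathrm E(\hat\Theta\mathbb W^\top)=b_\theta$. □

*Proof of Corollary 1.* The vector $\hat\Theta$ is nondegenerate because $\mathrm E(\hat\Theta\mathbb W^\top)=I$. Part (a) follows from Theorem 1(a) applied to $\xi_n$.

For (b), replace $b_\theta$ by $b_\theta/(1+\|b_\theta\|)$. This preserves (i), (ii) and $E$, and makes $I+b_\theta$ invertible. Put $\theta_n=\hat\theta_n+n^{-1/2}\xi_n$ if this point lies in $\mathcal O$, and $\theta_n=\hat\theta_n$ otherwise. By (C.1), condition (2) holds with the nondegenerate limit $\Theta=(I+b_\theta)\hat\Theta$. By Remark 1, the drift of (1) is $-\dot A_\theta b_\theta$, whose kernel is $\ker b_\theta$. Theorem 1(a) gives $\mathcal E=E$.

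If $E$ is a relatively closed submanifold, let $b_\theta$ be the projection onto its normal space for $\theta\in E$, and zero elsewhere. If $p=1$ and $E$ is a countable $G_\delta$, let $b$ be its indicator. In both cases $\mathcal O\setminus E$ is a countable union of relatively closed sets. Adding $E$ itself in the first case, or its singletons in the second, gives a cover satisfying (4). The restriction of $b$ to any finite union of sets of this cover is continuous, so Tietze's extension theorem gives (i). □

## Appendix D. Proof of Theorem 3

Fix a countable $\mathfrak d$-dense set of laws. An *$\varepsilon$-piece* is a set of the form

$$\{\theta\in\mathcal O:\mathfrak d\{H_n(\theta),H'\}\le\varepsilon\text{ for all }n\ge k\},$$

where $H'$ belongs to that set and $k\in\mathbb N$. For each $\varepsilon>0$, the countably many $\varepsilon$-pieces cover $\mathcal O$. If $\theta$ and $\theta'$ belong to the piece just displayed, then

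$$\mathfrak d\{H_n(\theta'),H(\theta)\}\le2\varepsilon\quad\text{for all }n\ge k.\tag{D.1}$$

### *Proof of* (a) *and* (c)

Let $\theta\in\mathcal E$. By (A.1), Lemma 1 applies along some subsequence for which $H^{h_0}\ne H(\theta)$ for some $h_0$. Choose a ball $B$ centered at $h_0$ and a rational $\varepsilon>0$ such that $\mathfrak d\{H^h,H(\theta)\}>3\varepsilon$ on $B$. Let $Z$ be an $\varepsilon$-piece containing $\theta$.

By Lemma 1(a) and (D.1), $Z$ misses $\theta+n^{-1/2}B$ for all large $n$ in the subsequence. Hence $Z$ is porous at $\theta$. There are only countably many pieces with rational $\varepsilon$, so (a) follows.

Under (J), Lemma 1 applies along the full sequence, so $Z$ misses $\theta+n^{-1/2}B$ for all large $n$. By (A.2), $h_0\notin\operatorname{Tan}(Z,\theta)$. Lemma 2(b) gives (c). □

### *A counting lemma*

For an integer $L\ge1$, let $\mathcal F_L$ be the set of entire functions on $\mathbb C^p$ that are real on $\mathbb R^p$ and satisfy

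$$|f(z)|\le2\exp(L|\operatorname{Im}z|^2/2),\qquad\max_{h\in\mathbb R^p,\ |h|\le L}|f(h)|\ge1/L .$$

All cubes below have sides parallel to the axes.

**Lemma 3.** *There are an integer $\kappa\ge1$ and constants $C_0>0$ and $\rho_0\in(0,1/2)$, depending only on $p$ and $L$, with the following property. Let $f\in\mathcal F_L$ and $\rho\le\rho_0$. Divide a cube $Q\subset[-1,1]^p$ of side $m\rho$ into $m^p$ cubes of side $\rho$. Then at most $C_0m^{p-1}\log^2(1/\rho)$ of them contain a point where $|f|\le\rho^{\kappa+1}$.*

**Proof.** Below, $C$ denotes constants depending only on $p$ and $L$. For a multi-index $\alpha$, write $\partial^\alpha f$ for the corresponding derivative, and put $a_j(x)=\max_{|\alpha|=j}|\partial^\alpha f(x)|$.

By Montel's theorem, $\mathcal F_L$ is compact, and none of its members vanishes to infinite order at any point. The compactness of $\mathcal F_L\times[-1,1]^p$ thus gives $\kappa\ge1$ and $c>0$ such that $\max_{0\le j\le\kappa}a_j(x)\ge c$ on that set. Derivatives of each fixed order are bounded on compact subsets of $\mathbb C^p$, uniformly over $\mathcal F_L$.

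Let $x$ be any point of one of the cubes to be counted. Put $\sigma=3p\rho$, which is at most one for small $\rho_0$, and let

$$\mu=\max_{0\le j\le\kappa}a_j(x)\sigma^j\ge c\sigma^\kappa .$$

Taylor's formula at $x$ gives, for small $\rho_0$,

$$a_0(x)\le\sum_{j=1}^\kappa a_j(x)(p\rho)^j+C\rho^{\kappa+1}\le\frac\mu2+C\rho^{\kappa+1}<\mu .$$

The maximum defining $\mu$ is therefore attained at some $j\ge1$. For this $j$, one has $a_{j-1}(x)\le\sigma a_j(x)$ and $a_j(x)\ge c\sigma^\kappa$. It follows that $x$ belongs to one of the finitely many sets

$$T_{\beta,i}=\big\{|\partial^\beta f|\le\sigma|\partial_i\partial^\beta f|,\ \ |\partial_i\partial^\beta f|\ge c\sigma^\kappa\big\},\qquad|\beta|<\kappa,\quad 1\le i\le p .$$

Consider a segment that crosses $[-1,1]^p$ in direction $e_i$ and meets $T_{\beta,i}$. Let $u(t)$, $|t|\le1$, be the restriction of $\partial^\beta f$ to it. The entire function $u'$ is bounded by $C$ on the disc $|t|\le5$, and $|u'(t_0)|\ge c\sigma^\kappa$ for some $t_0\in[-1,1]$. Jensen's formula on the disc of radius $4$ about $t_0$ shows that $u'$ has at most $\log_2\{C/(c\sigma^\kappa)\}$ zeros in $[-1,1]$. Hence $u$ has at most $C\log(1/\rho)$ intervals of monotonicity there.

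On $T_{\beta,i}$, one has $|u|+c\sigma^{\kappa+1}\le2\sigma|u'|$. The part of the segment lying in $T_{\beta,i}$ thus has length at most

$$2\sigma\int_{-1}^1\frac{|u'(t)|}{|u(t)|+c\sigma^{\kappa+1}}\,\mathrm dt\le C\rho\log^2(1/\rho),$$

because each interval of monotonicity contributes at most $2\log\{1+C/(c\sigma^{\kappa+1})\}$ to the integral. By Fubini's theorem, the cubes to be counted have total volume at most $C(m\rho)^{p-1}\rho\log^2(1/\rho)$. Dividing by $\rho^p$ gives the result. □

### *Proof of* (b)

*Step 1: reduction.* Fix $\delta'\in(0,\delta)$. Say that $n$ is *$L$-bad* for $\theta$ if $\mathfrak d\{H_n(\theta+n^{-1/2}h),H(\theta)\}>1/L$ for some $h$ with $|h|\le L$ and $\theta+n^{-1/2}h\in\mathcal O$. Let $E_L$ be the set of $\theta$ for which $\|I_\theta\|\le L$ and the $L$-bad integers have upper logarithmic density greater than $\delta'$.

If $n$ is not $L$-bad, then $\Delta_n(\theta)\le1/L+P_{n,\theta}(|\Theta_n|>L)$. By tightness, every $\theta$ with $\mathfrak f(\theta)\ge\delta$ belongs to some $E_L$. It therefore suffices to prove that $\dim_HE_L\le p-\delta'$.

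Fix $L$ and $\eta\in(0,1)$. Choose an integer $m\ge1/\rho_0$ with $C_0\log^2(m^2)\le m^\eta$, and put $\varepsilon=m^{-2\kappa-2}/3$. Use the half-open $m$-adic cubes, those of generation $j$ having side $m^{-j}$. Let $Q_j(\theta)$ be the cube of generation $j$ that contains $\theta$.

Let $Z$ be the intersection of $E_L$ with one $\varepsilon$-piece and one cube of generation zero. Countably many such sets cover $E_L$. Call a cube *thin* if $Z$ meets at most $m^{p-1+\eta}$ of its $m^p$ children.

*Step 2: bad sample sizes give thin cubes.* Fix $\theta\in Z$. For each $L$-bad $n$, there is an index $i<L$ such that

$$f_n(h)=\{H_n(\theta+n^{-1/2}h)g_i-H(\theta)g_i\}/i$$

exceeds $1/L$ in absolute value somewhere on $\{|h|\le L\}$. Every subsequence of these $n$ has a further subsequence along which $i$ is constant and Lemma 1 applies. Along it, $f_n$ converges uniformly on bounded sets to a member of $\mathcal F_L$. Consequently, for every sufficiently large $L$-bad $n$, some $f\in\mathcal F_L$ is within $\varepsilon$ of $f_n$ on $[-1,1]^p$.

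Take such an $n$, large enough for (D.1) to apply, and define $j$ by $m^{2j-2}<n\le m^{2j}$. The map $\theta'\mapsto n^{1/2}(\theta'-\theta)$ sends $Q_j(\theta)$ to a cube contained in $[-1,1]^p$, whose children have side $\rho\in(m^{-2},m^{-1}]$. At the image of any point of $Z\cap Q_j(\theta)$, inequality (D.1) gives $|f_n|\le2\varepsilon$, and so $|f|\le3\varepsilon\le\rho^{\kappa+1}$. By Lemma 3, $Q_j(\theta)$ is thin.

The sum of $1/n$ over $m^{2j-2}<n\le m^{2j}$ is at most $2\log m$. As the $L$-bad integers have upper logarithmic density greater than $\delta'$, there are infinitely many $J$ for which at least $\delta'J$ of the cubes $Q_0(\theta),\dots,Q_{J-1}(\theta)$ are thin.

*Step 3: covering.* This step follows a counting method familiar from the study of mean porosity; see [11]. Give weight one to the initial cube. Recursively, divide the weight $w(Q)$ of each cube equally among those of its children that meet $Z$. The weights of any family of disjoint cubes then sum to at most one.

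By Step 2, for each $\theta\in Z$ and infinitely many $J$,

$$w\{Q_J(\theta)\}\ge m^{-J\gamma},\qquad\gamma=p-(1-\eta)\delta'.$$

Given $J_0$, consider the cubes of generation at least $J_0$ that meet $Z$ and satisfy $w(Q)\ge(\operatorname{side}Q)^\gamma$. The maximal ones are disjoint and cover $Z$, and they satisfy $\sum(\operatorname{side}Q)^\gamma\le1$. As $J_0$ is arbitrary, $\dim_HZ\le\gamma$. Hence $\dim_HE_L\le\gamma$. Letting $\eta\downarrow0$ and then $\delta'\uparrow\delta$ completes the proof. □

## Appendix E. Proof of Theorem 4

In this model, $\mathbb W_n=\Theta_n\sim\mathcal N(0,I)$.

(a) Choose integers $0\le\ell_k\le2k$ with $\ell_k\to\infty$ and $\ell_k/(2k)\to\delta$. Let $K$ be the compact set of numbers $\sum_{i\ge1}x_i2^{-i}$ with $x_i\in\{0,1\}$ and

$$x_i=0\quad\text{whenever }k^2<i\le k^2+\ell_k\text{ for some }k .$$

The unrestricted digits have density $1-\delta$. Choosing them by fair coin tosses defines a measure on $K$ under which every interval of length $2^{-i}$ has mass at most $2^{-\{1-\delta+\mathrm o(1)\}i}$. Apply the mass distribution principle to the product of this measure with Lebesgue measure on $[0,1]^{p-1}$. It gives $\dim_H(K\times\mathbb R^{p-1})\ge p-\delta$.

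Call $n$ *active* if, for some necessarily unique $k$,

$$k^2+\ell_k^{1/2}\le\log_2n^{1/2}\le k^2+\ell_k-\ell_k^{1/2}.$$

The active integers form an infinite set of logarithmic density $\delta$. Let $\bar U_n$ be the first coordinate of $\theta_n$. For active $n$, let $R_n$ be the point of $2^{-k^2}\mathbb Z$ nearest to $\bar U_n$. For $n\ge2$, define

$$\mathbb G_n=\begin{cases}n^{1/2}(\bar U_n-R_n)&\text{if $n$ is active and }\operatorname{dist}(\bar U_n,K)\le n^{-1/4},\\[2pt] 2^{-1/2}(U_{11}-U_{21})&\text{otherwise,}\end{cases}$$

where $U_{i1}$ is the first coordinate of $U_i$.

The second expression is exactly $\mathcal N(0,1)$. Let $x$ be the first coordinate of $\theta$. If $x\notin K$, the second expression is used with probability tending to one.

Suppose that $x\in K$ and that $n$ is active. Then $x$ is within $2^{-k^2-\ell_k}=\mathrm o(n^{-1/2})$ of the lattice $2^{-k^2}\mathbb Z$, while $n^{1/2}2^{-k^2}\to\infty$. Hence $n^{1/2}(R_n-x)=\mathrm o_P(1)$, and along the active integers

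$$\mathbb G_n=n^{1/2}(\bar U_n-x)+\mathrm o_P(1).$$

Thus $\mathbb G_n\rightsquigarrow\mathcal N(0,1)$ at every $\theta$. For $x\in K$, however, $H^h=\mathcal N(h_1,1)$ along the active integers, so (A.1) shows that $\Delta_n(\theta)$ has a positive limit along them. Consequently,

$$K\times\mathbb R^{p-1}\subset\{\theta\in\mathcal E:\mathfrak f(\theta)\ge\delta\}.$$

The matching upper bound on the dimension is Theorem 3(b), and it is trivial when $\delta=0$.

(b) Put $\mathbb G_n=\sum_j2^{-j}\exp\{-n\varphi_j(\theta_n)^2\}$. The tails of this series are uniformly small, so the delta method gives

$$\mathbb G_n=\sum_{j:\ \varphi_j(\theta)=0}2^{-j}\exp\big[-\{\nabla\varphi_j(\theta)^\top\mathbb W_n\}^2\big]+\mathrm o_P(1).$$

Hence (J) holds, and $H^h$ is the law of this sum with $\mathbb W+h$ in place of $\mathbb W_n$.

If no $\varphi_j$ vanishes at $\theta$, then every $H^h$ is the point mass at zero, and the bootstrap is valid by (A.1). Otherwise, the mean of each term is a strictly decreasing function of $|\nabla\varphi_j(\theta)^\top h|$. Then $H^h\ne H(\theta)$ for almost every $h$, and (A.1) gives $\theta\in\mathcal E$. □

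## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** (1955) 170–176.

[2] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50** (2022) 2514–2544.

[3] R. Beran. Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** (1997) 1–24.

[4] V. I. Bogachev. *Gaussian Measures*. Amer. Math. Soc., Providence, RI, 1998.

[5] A. Bücher and I. Kojadinovic. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* **32** (2019) 1145–1165.

[6] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* **22** (1994) 106–117.

[7] A. Derumigny, M. Galanis, W. Schipper and A. van der Vaart. Bootstrapping not under the null? Preprint, 2025. arXiv:2512.10546.

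[8] M. Drton and B. Williams. Quantifying the failure of bootstrap likelihood ratio tests. *Biometrika* **98** (2011) 919–934.

[9] C. Genest and B. Rémillard. Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 1096–1127.

[10] C. A. J. Klaassen and J. A. Wellner. Efficient estimation in the bivariate normal copula model: Normal margins are least favourable. *Bernoulli* **3** (1997) 55–77.

[11] P. Koskela and S. Rohde. Hausdorff dimension and mean porosity. *Math. Ann.* **309** (1997) 593–609.

[12] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** (1953) 277–330.

[13] H. Putter. *Consistency of Resampling Methods*. Ph.D. thesis, Leiden University, 1994.

[14] H. Putter and W. R. van Zwet. Resampling: Consistency of substitution estimators. *Ann. Statist.* **24** (1996) 2297–2318.

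[15] S. Saks. *Theory of the Integral*, 2nd edition. Monografie Matematyczne, Warsaw, 1937.

[16] J. Segers. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli* **18** (2012) 764–782.

[17] W. Stute, W. González-Manteiga and M. Presedo-Quindimil. Bootstrap based goodness-of-fit tests. *Metrika* **40** (1993) 243–256.

[18] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge, 1998.

[19] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

[20] V. Vovk. Superefficiency from the vantage point of computability. *Statist. Sci.* **24** (2009) 73–86.
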